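\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bs}{\mathbf s}
\newcommand{\bz}{\mathbf z}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}

\title{Block Newton Methods for 1D Shallow Neural Networks:\\ Local Convergence without Mesh Conditions and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the block Newton (BN) methods of Cai, Doktorova, Falgout, and Herrera for shallow ReLU approximation of one-dimensional diffusion-reaction and least-squares problems. Their local convergence theorem assumes an inequality at every breakpoint of the unknown minimizer. We remove this inequality. Whenever the Gauss--Seidel BN methods are defined at a minimizer, they converge locally to it if and only if it is an isolated critical point, even if the Hessian is singular. For generic smooth data, inflection points included, we prove that every minimizer with sufficiently many neurons has a positive definite Hessian. With $n$ neurons, the convergence factor is then $1-(\Lambda+o(1))n^{-2}$ for diffusion-reaction problems and $1-(\Lambda+o(1))n^{-4}$ for least squares, where $\Lambda>0$ is the minimum of an explicit Rayleigh quotient. In this regime the earlier inequality fails for every least-squares problem and for every nonconstant diffusion coefficient.
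\end{abstract}

\noindent\textbf{Key words.} Shallow neural network, Free-knot spline, Ritz method, Block Newton method, Convergence factor

\section{Introduction}

A shallow ReLU neural network on $I=(0,1)$ with prescribed value $\alpha$ at the origin is an element of
\[
\cM_n(I)=\Big\{\alpha+\sum_{i=0}^n c_i\,\sigma(x-b_i):\ c_i\in\mathbb R,\ 0=b_0<b_1<\dots<b_n<b_{n+1}=1\Big\},
\]
where $\sigma(t)=\max\{0,t\}$. These functions are the linear splines with free knots. They depend linearly on $\bc=(c_0,\dots,c_n)^T$ and nonlinearly on the breakpoints $\bb=(b_1,\dots,b_n)^T$. Moving the breakpoints adapts the mesh to the target function $u$, at the price of a non-convex optimization problem.

Cai, Doktorova, Falgout, and Herrera \cite{CDFH1,CDFH2} developed block Newton (BN) methods for diffusion-reaction (DR) and least-squares (LS) problems on $\cM_n(I)$. The methods alternate Newton steps in $\bc$ and $\bb$ and cost $\mathcal O(n)$ per iteration. The main theorem of \cite{CDFH} (Theorem 4.4) states that the Hessian at a minimizer is symmetric positive definite (SPD), and that the Gauss--Seidel variants converge locally, provided that the diagonal blocks are invertible, that $c_j\ne0$, and that
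\begin{equation}\label{old}
\frac{g_j}{c_j}+\frac{r_0\min\{h_{j-1},h_j\}}{24}>
\begin{cases}\dfrac{a(b_j)^2}{2\mu}\Big(\dfrac1{h_{j-1}}+\dfrac1{h_j}\Big),&\text{DR},\\[2mm] 0,&\text{LS},\end{cases}
\qquad j=1,\dots,n.
\end{equation}
Here $h_j=b_{j+1}-b_j$, the number $g_j$ is a residual at $b_j$, and $\mu$ and $r_0$ are lower bounds for the coefficients $a$ and $r$ (see Section~\ref{s:app}). The recent extension to semi-linear equations \cite{CH} assumes the same inequality. Condition \eqref{old} refers to the unknown minimizer, and neither result tells how the speed of convergence depends on $n$.

Several related results concern special targets or other iterations. Barrow, Chui, Smith, and Ward \cite{BCSW} proved that a smooth function with $u''>0$ has a unique best $L^2$ free-knot approximation if $\log u''$ is concave or $n$ is large. The asymptotic error of best approximation was found in \cite{BS}. Huang, Pang, Wang, and Lin \cite{HPWL} constructed a convex polynomial of three variables with nondegenerate local minima of every width and determined their conditioning. Magueresse and Badia \cite{MB} analyzed alternating schemes with first-order updates of the nonlinear parameters under structural assumptions on the energy. For the Poisson equation with a convex solution, alternating minimization is closely related to Lloyd's algorithm, whose convergence factor for a constant density is known to be $1-\Theta(n^{-2})$ (see \cite{DFG,DEJ}).

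We improve the theorem of \cite{CDFH} in two ways. First, for every $n$, we replace \eqref{old} by a necessary and sufficient condition, namely that the minimizer is an isolated critical point (Theorem~\ref{t:all}). Second, assume that the data are smooth and that all zeros of $u''$ are simple. For large $n$ we then need no hypothesis on the minimizer at all. Its Hessian is SPD, the Jacobi variant converges as well, and the Gauss--Seidel convergence factor is
\[
\rho_n=1-\frac{\Lambda+o(1)}{n^2}\quad\text{(DR)},\qquad\qquad \rho_n=1-\frac{\Lambda+o(1)}{n^4}\quad\text{(LS)},
\]
with $\Lambda>0$ given by \eqref{Lambda} (Theorem~\ref{t:main}). For the same data and large $n$, condition \eqref{old} is false in the LS case, and in the DR case whenever $a$ is nonconstant (Remark~\ref{r:old}).

The first result follows from a descent inequality and standard arguments. The main difficulty in the second lies at the inflection points of $u$, where the optimal mesh is graded and the usual expansion of the error breaks down. We show that the optimality conditions force each inflection point into the middle third (DR) or middle fifth (LS) of its cell. This is exactly the condition under which Euler's identity for a homogeneous limit problem writes the second variation near that point as a sum of squares.

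Section~\ref{s:bn} recalls the BN methods, and Section~\ref{s:conv} analyzes them for a general objective function. Section~\ref{s:app} treats the DR and LS problems, and Section~\ref{s:end} concludes.

\section{Block Newton Methods}\label{s:bn}

Let $F$ be a twice continuously differentiable function of $\bth=(\bc,\bb)$ on an open set. Denote its Hessian by $\cH$ and the blocks of $\cH$ by $\cH_{ij}$, where the index $1$ refers to $\bc$ and the index $2$ to $\bb$. The methods of \cite{CDFH} are the iterations $\bth^{k+1}=G(\bth^k)$ with $G=(G_1,G_2)$,
\[
G_1(\bth)=\bc-\cH_{11}(\bth)^{-1}\nabla_{\bc}F(\bth),
\]
and
\[
G_2(\bth)=\bb-\begin{cases}
\cH_{22}(G_1(\bth),\bb)^{-1}\nabla_{\bb}F(G_1(\bth),\bb),&\text{NL-GS},\\
\cH_{22}(\bth)^{-1}\big(\nabla_{\bb}F(\bth)+\cH_{21}(\bth)(G_1(\bth)-\bc)\big),&\text{L-GS},\\
\cH_{22}(\bth)^{-1}\nabla_{\bb}F(\bth),&\text{JB}.
\end{cases}
\]
The labels stand for nonlinear Gauss--Seidel, linear Gauss--Seidel, and Jacobi. A method \emph{converges locally} to $\bth^*$ if $\bth^k\to\bth^*$ for every $\bth^0$ close enough to $\bth^*$. Its \emph{convergence factor} is the supremum of $\limsup_k|\bth^k-\bth^*|^{1/k}$ over all sequences of iterates that tend to $\bth^*$.

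\section{Convergence Analysis}\label{s:conv}

The methods are defined at a critical point $\bth^*$ exactly when the following holds.
\begin{itemize}
\item \textbf{Invertibility Assumption:} $\cH_{11}(\bth^*)$ and $\cH_{22}(\bth^*)$ are invertible.
\end{itemize}

We use two classical facts. If $G$ is differentiable at a fixed point and its Jacobian there has spectral radius less than one, then the iteration converges locally and the convergence factor equals that spectral radius \cite[10.1.3 and 10.1.4]{OR}. If $F$ is real analytic near $\bth^*$, then the \L ojasiewicz inequality $|F-F(\bth^*)|^{1-\vartheta}\le C|\nabla F|$ holds near $\bth^*$ for some $\vartheta\in(0,1)$ (see \cite{AMA}).

\begin{lemma}\label{l:B}
Let $\bth^*$ be a critical point that satisfies the invertibility assumption. Near $\bth^*$ we have $G(\bth)=\bth-B(\bth)^{-1}\nabla F(\bth)$ with a continuous matrix $B$. The matrix $B(\bth^*)$ is the block lower triangular part of $\cH(\bth^*)$ for NL-GS and L-GS, and its block diagonal part for JB.
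\end{lemma}

\begin{proof}
For L-GS and JB this is the definition. For NL-GS, take $B_{11}=\cH_{11}(\bth)$, $B_{12}=0$, $B_{22}=\cH_{22}(G_1,\bb)$, and $B_{21}=\int_0^1\cH_{21}(\bc+t(G_1-\bc),\bb)\,dt$. The claim follows from $\nabla_{\bb}F(G_1,\bb)=\nabla_{\bb}F(\bth)+B_{21}(G_1-\bc)$.
\end{proof}

Parts (i) and (ii) below apply the capture argument for descent methods \cite{Ber} and the finite-length argument of \cite{AMA}. Part (iii) is the classical theory of $2\times2$ block iterations; its convergence statement for NL-GS and L-GS is in \cite{CDFH}.

\begin{theorem}\label{t:abs}
Let $\bth^*$ be a local minimizer of $F$ that satisfies the invertibility assumption.
\begin{itemize}
\item[(i)] Each of NL-GS and L-GS converges locally to $\bth^*$ if and only if $\bth^*$ is an isolated critical point.
\item[(ii)] If $F$ is real analytic near $\bth^*$, then from every $\bth^0$ close enough to $\bth^*$ both methods converge to a local minimizer with value $F(\bth^*)$.
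\item[(iii)] If $\cH(\bth^*)$ is SPD, then all three methods converge locally. The convergence factor is $\rho$ for NL-GS and L-GS and $\sqrt\rho$ for JB, where, with all matrices evaluated at $\bth^*$,
\begin{equation}\label{rho}
1-\rho=\min_{\mathbf v\neq0}\frac{\mathbf v^TS\mathbf v}{\mathbf v^T\cH_{22}\mathbf v},\qquad S=\cH_{22}-\cH_{21}\cH_{11}^{-1}\cH_{12}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $F(\bth^*)=0$. The Hessian at $\bth^*$ is positive semidefinite, so its invertible diagonal blocks are SPD. For NL-GS or L-GS, let $\bs=G(\bth)-\bth$. Lemma~\ref{l:B} and Taylor's formula give, as $\bth\to\bth^*$,
\[
F(\bth)-F(G(\bth))=\bs^T\big(B(\bth^*)-\tfrac12\cH(\bth^*)\big)\bs+o(|\bs|^2)
=\tfrac12\bs^T\begin{pmatrix}\cH_{11}(\bth^*)&0\\0&\cH_{22}(\bth^*)\end{pmatrix}\bs+o(|\bs|^2).
\]
Hence there is $C>1$ such that, for all small $\varepsilon$ and $|\bth-\bth^*|<\varepsilon$,
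\begin{equation}\label{descent}
|\bs|^2+|\nabla F(\bth)|^2\le C\big(F(\bth)-F(G(\bth))\big),\qquad |G(\bth)-\bth^*|\le C\varepsilon,\qquad F(G(\bth))\geq0 .
\end{equation}

(i) If $\bth^*$ is an isolated critical point, it is a strict local minimizer. For small $\varepsilon$, the minimum $F_\varepsilon$ of $F$ on $\{\varepsilon\le|\bth-\bth^*|\le C\varepsilon\}$ is therefore positive. By \eqref{descent}, the neighborhood $\{|\bth-\bth^*|<\varepsilon,\ F<F_\varepsilon\}$ is invariant under $G$, and $\sum_k|\nabla F(\bth^k)|^2<\infty$ for iterates in it. Every accumulation point is thus critical and equals $\bth^*$. Conversely, critical points near $\bth^*$ are fixed points of $G$, so local convergence forces $\bth^*$ to be isolated.

(ii) If $|\bth-\bth^*|<\varepsilon$ and $F(\bth)>0$, then concavity, \eqref{descent}, and the \L ojasiewicz inequality give
\[
F(\bth)^\vartheta-F(G(\bth))^\vartheta\ge\vartheta F(\bth)^{\vartheta-1}\,C^{-1}|\bs|\,|\nabla F(\bth)|\ge |\bs|/C'.
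\]
If $F(\bth)=0$, then $\bs=0$. Up to its first exit from the ball, the path of the iterates thus has length at most $C'F(\bth^0)^\vartheta$. For $\bth^0$ close to $\bth^*$ there is no exit, and the iterates converge to a critical point. There $F=0$ by the \L ojasiewicz inequality.

(iii) By Lemma~\ref{l:B}, $G$ is differentiable at $\bth^*$ with Jacobian $I-B^{-1}\cH$. For the Gauss--Seidel and Jacobi methods this matrix is, respectively,
\[
\begin{pmatrix}0&-\cH_{11}^{-1}\cH_{12}\\0&I-\cH_{22}^{-1}S\end{pmatrix}
\qquad\text{and}\qquad
-\begin{pmatrix}0&\cH_{11}^{-1}\cH_{12}\\ \cH_{22}^{-1}\cH_{21}&0\end{pmatrix}.
\]
The first has spectral radius $\rho\in[0,1)$ because $0\prec S\preceq\cH_{22}$. The square of the second has the same nonzero eigenvalues as the first.
\end{proof}

The proof does not use the sizes of the blocks. It therefore also covers the reduced BN method of \cite{CDFH} once the set of frozen breakpoints no longer changes.

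\section{Applications}\label{s:app}

We minimize $F(\bth)=J(u_n(\cdot;\bth))$ over $u_n\in\cM_n(I)$, where
\[
J(v)=\frac12\int_0^1\big(a\,v'^2+r\,v^2\big)dx-\int_0^1fv\,dx+\frac\gamma2\big(v(1)-\beta\big)^2 .
\]
A \emph{minimizer} always means a global one.

In the DR problem, $a\in C^1(\bar I)$ and $r,f\in C(\bar I)$, with $a\ge\mu>0$ and $r\ge r_0\ge0$, and $\gamma\ge0$ is fixed. We denote by $u$ the minimizer of $J$ on $\{v\in H^1(I):v(0)=\alpha\}$. It solves $-(au')'+ru=f$ with $a(1)u'(1)+\gamma(u(1)-\beta)=0$.

In the LS problem, $u,r\in C(\bar I)$ are given, $r\ge r_0>0$, and $\alpha=u(0)$. We set $a=\gamma=0$ and $f=ru$. In both problems,
\[
J(v)-J(u)=\tfrac12\|u-v\|_E^2,\qquad \|v\|_E^2=\int_0^1(a\,v'^2+r\,v^2)\,dx+\gamma\,v(1)^2 .
\]

\subsection{Hessian}

Call $I_k=[b_k,b_{k+1}]$, $k=0,\dots,n$, the cells. Let $V$ be the space of functions that are affine on each cell, possibly discontinuous, and zero at the origin. Derivatives of such functions are taken cell by cell. The jump (right limit minus left limit) and the average at $b_j$ are denoted by $[\cdot]_j$ and $\{\cdot\}_j$. As in \cite{CDFH},
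\begin{equation}\label{grad}
\frac{\partial F}{\partial c_i}=\int_{b_i}^1(au_n'-\Sigma)\,dx,\qquad
\frac{\partial F}{\partial b_j}=c_jF_j,\qquad F_j=\Sigma(b_j)-a(b_j)\{u_n'\}_j,
\end{equation}
where $\Sigma(x)=\int_x^1(f-ru_n)\,dx-\gamma(u_n(1)-\beta)$. Suppose that $c_j\ne0$ for $j=1,\dots,n$, and put
\[
g_j=r(b_j)u_n(b_j)-f(b_j)-a'(b_j)\{u_n'\}_j,\qquad \eta_j=g_j/c_j .
\]
With a variation $\dot\bth=(\dot\bc,\dot\bb)$ we associate
\[
z_j=c_j\dot b_j,\qquad w=\sum_{j=1}^nz_j\mathbf 1_{(b_j,1]},\qquad \phi=\sum_{i=0}^n\dot c_i\,\sigma(\cdot-b_i)-w .
\]
The map $\dot\bth\mapsto\phi$ is a bijection onto $V$, with $[\phi]_j=-z_j$ and $[\phi']_j=\dot c_j$. The variation of $F_j$ is $g_j\dot b_j-\int_{b_j}^1r\phi\,dx-a(b_j)\{\phi'\}_j-\gamma\phi(1)$. Differentiating \eqref{grad} therefore gives
\begin{equation}\label{hess}
\dot\bth^T\cH\dot\bth=\|\phi\|_E^2+\sum_{j=1}^n\Big(2a(b_j)\{\phi'\}_j[\phi]_j+\eta_j[\phi]_j^2-\frac{2F_j}{c_j}[\phi']_j[\phi]_j\Big).
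\end{equation}
This is the Hessian of \cite{CDFH} written on $V$. At a critical point all $F_j$ vanish. Taking $\dot\bc=0$ yields
\begin{equation}\label{H22}
\dot\bb^T\cH_{22}\dot\bb=\sum_{j=1}^n\eta_jz_j^2+\int_0^1rw^2dx+\gamma\,w(1)^2 .
\end{equation}

\subsection{Feasibility and Local Convergence}

In this subsection we exclude only the trivial case in which $u$ is piecewise linear with fewer than $n$ breakpoints. For unweighted LS without the constraint at the origin, the existence statement below is due to Chui, Smith, and Ward \cite{CSW}.

\begin{lemma}\label{l:exist}
A minimizer exists. At every minimizer, $c_j\ne0$ for $j=1,\dots,n$, and $\cH_{11}$ is SPD. The block $\cH_{22}$ is also SPD for LS, and for DR with constant $a$ and $r=0$.
\end{lemma}

\begin{proof}
Take a minimizing sequence whose breakpoints converge. A subsequence converges, away from the limit breakpoints, to a piecewise affine function $v$ with $J(v)\le\inf F$. For DR the sequence is bounded in $H^1(I)$, so $v$ is continuous, $v(0)=\alpha$, and $v\in\cM_n(I)$.

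For LS, a jump of $v$ at $x_0\in I$ absorbs at least two breakpoints, and a mismatch $v(0+)\ne\alpha$ at $x_0=0$ absorbs at least one. Let $e_-\ne e_+$ be the one-sided limits of $u-v$ at $x_0$, with $e_-=0$ if $x_0=0$. Replace the jump by a linear ramp of width $\varepsilon$ on a side where $|e_\pm|$ is largest. This changes $J$ by
\[
\tfrac12\varepsilon\, r(x_0)\Big(\tfrac13(e_-^2+e_-e_++e_+^2)-\max\{e_-^2,e_+^2\}\Big)+o(\varepsilon)<0 .
\]
Doing so at all jumps would give an element of $\cM_n(I)$ with value below the infimum. Hence there is no jump, and $v\in\cM_n(I)$.

Suppose that $c_j=0$ at a minimizer $u_n$. Then $u_n+t\sigma(\cdot-x_0)\in\cM_n(I)$ for all $t\in\mathbb R$ and $x_0\in[0,1)$. Thus $u-u_n$ is orthogonal to all these ReLU functions in the energy inner product. Their span is dense, so $u=u_n$, which is the excluded case. The block $\cH_{11}$ is a Gram matrix of linearly independent functions.

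Finally, let $\dot\bb^T\cH_{22}\dot\bb=0$. Since $\cH$ is positive semidefinite, $(0,\dot\bb)$ lies in its kernel. By \eqref{hess}, every continuous $v\in V$ then satisfies
\[
\int_0^1rvw\,dx+\gamma\,v(1)w(1)+\sum_ja(b_j)\{v'\}_jz_j=0 .
\]
For LS, testing with the hat functions at $b_{n+1},b_n,\dots$ in turn gives $w=0$. For constant $a$ and $r=0$, the choice $v=x$ gives $(a+\gamma)w(1)=0$. The choice $v'=\mathbf 1_{I_k}$ then gives $z_k+z_{k+1}=0$ for $0\le k<n$, where $z_0=0$. In both cases $\dot\bb=0$.
\end{proof}

\begin{theorem}\label{t:all}
Let $n\ge1$, and let $\bth^*$ be a minimizer at which $\cH_{22}$ is invertible. This is automatic for LS, and for DR with constant $a$ and $r=0$. Then each of NL-GS and L-GS converges locally to $\bth^*$ if and only if $\bth^*$ is an isolated critical point. If the data are real analytic on $\bar I$, then both methods converge to a minimizer from every starting point near $\bth^*$, whether $\bth^*$ is isolated or not.
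\end{theorem}

\begin{proof}
The function $F$ is $C^2$, and it is analytic when the data are. Apply Lemma~\ref{l:exist} and Theorem~\ref{t:abs}.
\end{proof}

\begin{remark}
Singular Hessians do occur. Take $n=1$, $a=1$, $r=0$, $\gamma>0$, and the data whose solution is $u(\frac12+t)=(\frac14-t^2)(1+2t^2)$. The Ritz projection is then the interpolant. For $b_1=\frac12+t$,
\[
\min_{\bc}F=\text{const}-\frac{u(b_1)^2}{2b_1(1-b_1)}=\text{const}'+\tfrac32t^4+2t^6 .
\]
The minimizer is a degenerate but isolated critical point, and Theorem~\ref{t:all} gives local convergence to it.
\end{remark}

\subsection{Optimal Meshes}

From now on we make the following assumption.
\begin{itemize}
\item \textbf{Genericity Assumption:} the data are in $C^\infty(\bar I)$, and $|u''|+|u'''|>0$ on $\bar I$.
\end{itemize}
The condition on $u$ is open. It is dense by Sard's theorem, applied to $u+\varepsilon x^2$. Set $N=n+1$ and
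\[
(q,p,\omega,\kappa)=\begin{cases}(1,\,3,\,a,\,1/24),&\text{DR},\\ (2,\,5,\,r,\,1/1440),&\text{LS},\end{cases}
\qquad m=(\omega\,u''^2)^{1/p},\qquad M(x)=\int_0^xm\,dx,\qquad L=M(1).
\]
Let $Z$ be the finite set consisting of $0$, $1$, and the zeros of $u''$, and let $d(x)=\operatorname{dist}(x,Z)$.

Fix an arbitrary minimizer $u_n$ for each $n$, and let $e=u-u_n$. All statements below are for sufficiently large $n$. The constants in $\lesssim$, $\asymp$, and $\mathcal O$ do not depend on $n$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in cell and breakpoint indices. Since $\|e\|_E\to0$ and $u$ is affine on no interval, $h_{\max}=\max_kh_k\to0$.

For an interval $T=[s,s']$ of length $h$, let $\ell(T)=\int_Tm\,dx$ and $U(T)=\max_T|u''|$. Define the cell energy
\[
W(T)=\begin{cases}\frac12\int_T\big(a\,((u-\Pi u)')^2+r\,(u-\Pi u)^2\big)dx,&\text{DR},\\[1mm]
\frac12\min_{\pi}\int_Tr\,(u-\pi)^2dx,&\text{LS}.\end{cases}
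\]
Here $\Pi$ is linear interpolation, and $\pi$ runs over the affine functions, with $\pi(0)=\alpha$ if $s=0$. Scaling to $[0,1]$ shows that
\begin{equation}\label{Wform}
W(T)=h^p\,\cQ_{s,s'}\big(u''(s+h\,\cdot)\big).
\end{equation}
The $\cQ_{s,s'}$ are bounded quadratic forms on $C[0,1]$ that depend smoothly on $s\le s'$. They satisfy $\cQ_{s,s}=\omega(s)\cQ$ and $\cQ_{s,s'}\asymp\cQ$ for a fixed form $\cQ$ that is positive on nonzero functions. Expansion in Legendre polynomials gives
\begin{equation}\label{Qlin}
\cQ\big(\xi\mapsto\bar x+h(\xi-\tfrac12)\big)=\kappa\Big(\bar x^2+\frac{h^2}{4p(p+2)}\Big).
\end{equation}
The constrained first cell of the LS problem has its own forms, with the same properties except for \eqref{Qlin}.

The genericity assumption gives $|u''|\gtrsim d$ and $U(T)\gtrsim|T|$. The functions $u''(s+h\,\cdot)/U(T)$ are therefore uniformly Lipschitz, so they lie in a compact subset of $C[0,1]\setminus\{0\}$. Consequently,
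\begin{equation}\label{size}
W(T)\asymp|T|^p\,U(T)^2\asymp\ell(T)^p .
\end{equation}
If $T'$ meets $T$ and $|T'|\le|T|$, then $|U(T)-U(T')|\lesssim|T|$, and hence
\begin{equation}\label{doubling}
\frac{|T'|}{|T|}\,U(T)\lesssim U(T')\lesssim U(T).
\end{equation}
Thus two intervals that meet have comparable lengths if and only if they have comparable values of $\ell$. In that case their values of $U$ are comparable too. We write $\ell_k$, $U_k$, $W_k$ for the values on $I_k$, and we put $\cW(\bb)=\sum_kW_k$.

Next we compare $\cW$ with the reduced energy $E(\bb)=\min_{\bc}F(\bc,\bb)-J(u)$. For DR, Galerkin orthogonality and integration by parts give, on every mesh,
\begin{equation}\label{Rdef}
E=\cW-R,\qquad R=\frac12\sup_v\frac{\lambda(v)^2}{\|v\|_E^2},\qquad \lambda(v)=\int_0^1(u-\Pi u)(rv-a'v')\,dx,
\end{equation}
where $v\ne0$ runs over the continuous elements of $V$. At the minimizer, $R=\frac12\|\Pi u-u_n\|_E^2$. By \eqref{size},
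\begin{equation}\label{Rsmall}
R\lesssim\sum_kh_k^5U_k^2\lesssim h_{\max}\ell_{\max}^3,\qquad
\|e\|_\infty\lesssim\max_kh_k^2U_k+R^{1/2}\lesssim\ell_{\max}^{3/2}\qquad\text{(DR)}.
\end{equation}
For LS, criticality and $c_j\ne0$ give $\int re\phi\,dx=0$ for all $\phi\in V$. So $u_n$ is the best affine fit on each cell, and $E=\cW$ at the minimizer. We put $R=0$ in this case.

Part (d) of the next lemma is the familiar equidistribution principle (cf.\ \cite{BS}). Parts (a)--(c) control every single cell, including those at the inflection points.

\begin{lemma}\label{l:mesh}
The minimizers have the following properties.
\begin{itemize}
\item[(a)] $\ell_k\asymp1/N$ for all $k$.
\item[(b)] None of $b_1,\dots,b_n$ lies in $Z$. There is $\varepsilon_0>0$ such that, if $x_0\in Z$ is interior to a cell $I_k$ with midpoint $\bar x_k$, then $|\bar x_k-x_0|\le(\frac1{2p}-\varepsilon_0)h_k$. Moreover, $h_{j-1}\asymp h_j\lesssim d(b_j)$ for $1\le j\le n$.
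\item[(c)] Let $\eta_j^0=a(b_j)/h_j$ for DR and $\eta_j^0=-r(b_j)h_j/12$ for LS. The ratios $c_j/(h_ju''(b_j))$ and $\eta_j/\eta_j^0$ lie between two positive constants. For each $\delta>0$, they tend to $1$ uniformly over the $j$ with $d(b_j)\ge\delta$.
\item[(d)] $N^{-1}\sum_k(N\ell_k-L)^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: exchanging breakpoints.} Let $I_*$ be a cell with $\ell(I_*)=\ell_{\max}$. Let $T$ be a union of $\nu_0+1$ consecutive cells other than $I_*$. Remove the $\nu_0$ breakpoints inside $T$ and use them to divide $I_*$ into equal parts.

For DR, compare $u_n$ with the interpolant of $u$ on the new mesh. For LS, compare it with the spline on the new mesh that equals $u_n$ at the old nodes and $u$ at the new ones. In the LS case $|e|\lesssim h_k^2U_k$ on $I_k$. The new error is therefore $\mathcal O(|T|^2U(T))$ on $T$ and $\mathcal O(|I_*|^2U(I_*))$ on the two outer parts of $I_*$. On the inner parts it is $\mathcal O(\nu_0^{-2}|I_*|^2U(I_*))$. In both cases, minimality and \eqref{size} give
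\[
W(I_*)\le R+C\nu_0^{-1}\ell_{\max}^p+C\ell(T)^p
\]
with $C$ independent of $\nu_0$. Fix $\nu_0$ large. Since $R=o(\ell_{\max}^p)$, we obtain $\ell(T)\gtrsim\ell_{\max}$. This is trivially true also when $T$ contains $I_*$. Summing over disjoint sets $T$ gives $\ell_{\max}\asymp1/N$. Hence among any $\nu_0+1$ consecutive cells there is one with $\ell_k\gtrsim1/N$.

\emph{Step 2: the optimality conditions.} For LS, put $\psi=u$ and $\pi_n=u_n$. For DR, put $\psi=\Sigma/a$ and $\pi_n=u_n'$. Then $a(\psi-u')=\int_x^1re\,dx+\gamma e(1)$, so \eqref{Rsmall} gives $\|\psi'-u''\|_\infty=o(1/N)$. By \eqref{grad}, $u_n'$ is the $a$-weighted mean of $\psi$ on each cell, and $\psi(b_j)=\{u_n'\}_j$.

In both problems, then, $\pi_n$ is the cellwise $\omega$-weighted projection of $\psi$ onto polynomials of degree $q-1$ (constrained on $I_0$ for LS), and
\begin{equation}\label{tau}
\tau_j:=(\psi-\pi_n)(b_j-)=(-1)^q(\psi-\pi_n)(b_j+),\qquad
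g_j=\begin{cases}a(b_j)\psi'(b_j),&\text{DR},\\-r(b_j)\tau_j,&\text{LS}.\end{cases}
\end{equation}
For a function $K$ on $[0,1]$, write $\tilde K(\xi)=K(1-\xi)$ and $\langle K\rangle_k=\int_0^1K(\xi)u''(b_k+h_k\xi)\,d\xi$. Let $\epsilon_k$ denote any quantity that is $o(U_k+1/N)$. The weighted and unweighted projections on $I_k$ reproduce the same polynomials, and they differ by $\mathcal O(h_k)$ as operators on $C(I_k)$. The Peano kernels of the unweighted projection thus give
\begin{align}
\tau_j&=h_{j-1}^q\big(\langle K\rangle_{j-1}+\epsilon_{j-1}\big)=h_j^q\big(\langle\tilde K\rangle_j+\epsilon_j\big),\label{balance}\\
c_j&=h_{j-1}\big(\langle K_1\rangle_{j-1}+\epsilon_{j-1}\big)+h_j\big(\langle\tilde K_1\rangle_j+\epsilon_j\big).\label{kink}
\end{align}
For DR, $K=K_1=\xi$. For LS, $K=\xi^2(1-\xi)$ and $K_1=3\xi^2-2\xi^3$, except on $I_0$, where $K=(\xi-\xi^3)/2$ and $K_1=(3\xi-\xi^3)/2$.

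Call a cell \emph{one-signed} if $u''$ has no zero in its interior. All the kernels are positive on $(0,1)$. By the compactness used for \eqref{size}, their averages over a one-signed cell $I_k$ have the sign of $u''$ on that cell and modulus $\asymp U_k$.

\emph{Step 3: proof of (a).} Let $I_k$ be one-signed with $\ell_k\gtrsim1/N$, and let $I_l$ be a neighbor. We claim that $\ell_l\gtrsim1/N$. If $h_l\ge h_k$, this follows from \eqref{size} and \eqref{doubling}. If $h_l<h_k$, note that $1/N\lesssim h_k\lesssim U_k$. Then \eqref{balance} and \eqref{doubling} give
\[
h_k^qU_k\lesssim h_l^q(U_l+1/N)\lesssim h_l^qU_k .
\]
So $h_l\asymp h_k$, and the claim follows. Since $h_{\max}\to0$, more than $\nu_0+1$ cells lie between consecutive points of $Z$. Starting from the cells found in Step 1, every cell is therefore reached by at most $\nu_0+1$ applications of the claim. This proves (a). It follows that $\epsilon_k=o(U_k)$, $h_{j-1}\asymp h_j$, and $U_{j-1}\asymp U_j$.

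\emph{Step 4: proof of (b) and (c).} If $b_j$ were a zero of $u''$, the two expressions in \eqref{balance} would have opposite signs. So each zero $x_0\in I$ is interior to a cell $I_k$, and $U_k\asymp h_k$. The barycenter of $K$ is $\frac12+\frac1{2p}$. Hence
\[
\langle K\rangle_k=C_0\Big(\bar x_k-x_0+\frac{h_k}{2p}+o(h_k)\Big),\qquad
\langle\tilde K\rangle_k=C_0\Big(\bar x_k-x_0-\frac{h_k}{2p}+o(h_k)\Big),
\]
where $C_0=u'''(x_0)\int_0^1K\,d\xi$. Both neighbors of $I_k$ are one-signed. Applying \eqref{balance} at $b_{k+1}$ and at $b_k$, we find $\langle K\rangle_k/C_0\gtrsim h_k$ and $-\langle\tilde K\rangle_k/C_0\gtrsim h_k$. This is the bound on $|\bar x_k-x_0|$. In particular, $x_0$ is at distance at least $h_k/3$ from both ends of $I_k$. Thus $d(b_j)\gtrsim h_j$ for all $j$, which proves (b) and shows that $|u''(b_j)|\asymp U_j$.

The barycenter of $K_1$ is $2/3$ for DR and $7/10$ for LS, and so it is at least $\frac12+\frac1{2p}$. By (b), each average in \eqref{balance} and \eqref{kink} therefore has the sign and the order of magnitude of $u''(b_j)$, also on cells that contain a zero. Together with \eqref{tau}, this gives the first statement of (c). On $\{d\ge\delta\}$, \eqref{balance} gives $h_{j-1}/h_j\to1$. The second statement now follows from $\int K_1=1/2$ and, for LS, $\int K=1/12$.

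\emph{Step 5: proof of (d).} By \eqref{Wform} and \eqref{Qlin}, $W_k=(\kappa+o(1))\ell_k^p$ for cells in $\{d\ge\delta\}$. By (a), the other cells form a fraction of all cells that is small with $\delta$, and each contributes $\mathcal O(N^{-p})$. Hence
\[
N^{p-1}E=\kappa N^{-1}\sum_k(N\ell_k)^p+o(1).
\]
Now consider the mesh on which all $\ell_k$ equal $L/N$. For DR, take the interpolant of $u$ on it. For LS, take the spline with values $u(b_j)-h_{j-1}^2u''(b_j)/12$ at $b_j$, $1\le j\le n+1$. Its error energy is $\mathcal O(N^{-p})$ on every cell and $(\kappa+o(1))(L/N)^p$ on cells in $\{d\ge\delta\}$. By minimality, the optimal mesh satisfies $N^{-1}\sum_k(N\ell_k)^p\le L^p+o(1)$. The numbers $N\ell_k$ have mean $L$, and $t^p-L^p-pL^{p-1}(t-L)\gtrsim(t-L)^2$ for $t\ge0$. This proves (d).
\end{proof}

\subsection{Second Variation}

Since no breakpoint lies in $Z$, the numbers $y_j=M(b_j)$ are smooth local coordinates for the mesh. A variation $\dot\bb$ corresponds to $\zeta_j=m(b_j)\dot b_j$. Put $\zeta_0=\zeta_{n+1}=0$ and $\Delta\zeta_k=\zeta_{k+1}-\zeta_k$. We write $\cW'(\zeta)$ and $\cW''(\zeta)$ for the derivatives of $\cW$ along the line $y+t\zeta$ at $t=0$, and likewise for $R$ and $W_k$. Define
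\[
D_j=\operatorname{dist}(y_j,M(Z))\asymp m(b_j)d(b_j),\qquad
\|\zeta\|_*^2=\sum_{k=0}^n(\Delta\zeta_k)^2+\sum_{j=1}^n\Big(\frac{\zeta_j}{ND_j}\Big)^2 .
\]

Lemma~\ref{l:mesh}(a),(b) has two consequences. First, if $b_j$ is the $i$th breakpoint on one side of $x_0\in Z$, then
\begin{equation}\label{index}
N|y_j-M(x_0)|\asymp i .
\end{equation}
Second, on a cell $I_k$ disjoint from $Z$, the functions $d$, $|u''|$, and $m$ vary by bounded factors. The $i$th derivatives of $u''$ and $m$ in $x$ are $\mathcal O(|u''|d^{-i})$ and $\mathcal O(md^{-i})$. On such a cell, in the variable $y=M(x)$, we therefore have
\begin{equation}\label{symbol}
|\partial_y^iu''|\lesssim|u''|D_k^{-i},\qquad|\partial_y^im|\lesssim mD_k^{-i},\qquad|\partial_y^ix|\lesssim d\,D_k^{-i},\qquad 1\le i\le3 .
\end{equation}

We first show that the nonlocal term $R$ is negligible.

\begin{lemma}\label{l:R}
Uniformly in $\zeta$, we have $R'(\zeta)=o(N^{1-p})\|\zeta\|_*$ and $R''(\zeta)=o(N^{2-p})\|\zeta\|_*^2$. In particular, $\partial\cW/\partial y_j=o(N^{1-p})$ at the minimizer.
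\end{lemma}

\begin{proof}
For LS, $R=0$ and $\partial\cW/\partial b_j=-\frac12r(b_j)[e^2]_j=0$.

For DR, let $\varrho=N\|\zeta\|_*$, so that $|\zeta_j|\le D_j\varrho$ and $|\Delta\zeta_k|\lesssim\ell_k\varrho$. At $t=0$ we have
\[
|\partial_t^ib_j|\lesssim d(b_j)\varrho^i,\qquad|\partial_t^ih_k|\lesssim h_k\varrho^i,\qquad i=1,2 .
\]
The first bound follows from \eqref{symbol}. It implies the second on cells that meet $Z$, because $d\le h_k$ there. On the other cells, differentiate $h_k=\ell_k\int_0^1(M^{-1})'(y_k+\ell_k\xi)\,d\xi$ and use \eqref{symbol}.

Since $d\lesssim U_k$ on $I_k$, it follows that $|\partial_t^iu''(b_k+h_k\xi)|\lesssim U_k\varrho^i$ for $\xi\in[0,1]$. The interpolation error at $b_k+h_k\xi$ is $h_k^2$ times the integral of $u''(b_k+h_k\,\cdot)$ against a fixed bounded kernel. Its $i$th derivative in $t$ is thus $\mathcal O(h_k^2U_k\varrho^i)$.

Now hold the nodal values of $v$ fixed, and scale the integrals in \eqref{Rdef} to $[0,1]$ cell by cell. The Cauchy--Schwarz and Poincar\'e inequalities give, for $i=0,1,2$,
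\[
|\partial_t^i\lambda(v)|\lesssim\varrho^i\Big(\sum_kh_k^5U_k^2\Big)^{1/2}\|v\|_E,\qquad\big|\partial_t^i\|v\|_E^2\big|\lesssim\varrho^i\|v\|_E^2 .
\]
In the nodal basis, $R=\frac12\lambda^TA^{-1}\lambda$, where $A$ is the matrix of $\|\cdot\|_E^2$. Differentiating and using \eqref{Rsmall}, we obtain $|\partial_t^iR|\lesssim h_{\max}N^{-3}\varrho^i$, as required. Finally, $\cW'=R'$ at the minimizer, and the coordinate vectors have bounded norm $\|\cdot\|_*$.
\end{proof}

\begin{lemma}\label{l:coer}
At the minimizer, $N^{p-2}\cW''(\zeta)\gtrsim\|\zeta\|_*^2$ for all $\zeta$. Moreover, for each $\delta>0$ and uniformly in $\zeta$,
\begin{equation}\label{liminf}
N^{p-2}\cW''(\zeta)\ge\kappa p(p-1)\sum_{I_k\subset\{d\ge\delta\}}(N\ell_k)^{p-2}(\Delta\zeta_k)^2-o(1)\|\zeta\|_*^2 .
\end{equation}
The two sides differ by $o(1)\|\zeta\|_*^2$ if $\zeta_j=0$ whenever $d(b_j)<2\delta$.
\end{lemma}

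\begin{proof}
\emph{Step 1: cells disjoint from $Z$.} Let $I_k$ be such a cell. For $[s,s']\subset I_k$, with $y=M(s)$ and $y'=M(s')$, write $W=(y'-y)^p\chi(y,y')$. By \eqref{Wform},
\[
\chi=\cQ_{s,s'}\big(u''(s+h\,\cdot)\big)\Big/\Big(\int_0^1m(s+h\xi)\,d\xi\Big)^p .
\]
Thus $\chi(y,y)=\kappa$, and by \eqref{symbol} the derivatives of $\chi$ of order $i\le3$ are $\mathcal O(D_k^{-i})$. Hence $W=\kappa(y'-y)^p+(y'-y)^{p+1}\tilde\chi$, where the derivatives of $\tilde\chi$ of order $i\le2$ are $\mathcal O(D_k^{-1-i})$. Differentiating twice gives
\begin{equation}\label{outer}
N^{p-2}W_k''(\zeta)=\kappa p(p-1)(N\ell_k)^{p-2}(\Delta\zeta_k)^2
+\mathcal O\Big(\frac1{ND_k}\Big)\Big((\Delta\zeta_k)^2+\frac{\zeta_k^2+\zeta_{k+1}^2}{(ND_k)^2}\Big).
\end{equation}
This proves the last statement of the lemma. The error term is not small close to $Z$, where we argue differently.

\emph{Step 2: the limit problem at $x_0\in Z$.} Fix an integer $\nu\ge2$. The \emph{window} at $x_0$ consists of the first $\nu$ breakpoints on each side of $x_0$, the cells between them, and the cell containing $x_0$. There is only one side if $x_0\in\{0,1\}$. Let $Y=N(M(x)-M(x_0))$, with values $Y_j$ at the breakpoints.

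Suppose first that $u''(x_0)=0$. Substitute $x=x_0+N^{-p/(p+2)}\hat x$, and put $A_0=\omega(x_0)u'''(x_0)^2$ and $m^0=(A_0\hat x^2)^{1/p}$. As $N\to\infty$, $Y$ tends to $\int_0^{\hat x}m^0$, locally uniformly with all derivatives on $\{\hat x\ne0\}$. Let a cell have endpoints $s<s'$, length $h$, and midpoint $\bar x$ in the variable $\hat x$. By \eqref{Wform} and \eqref{Qlin}, $N^pW$ tends in the same sense to
\[
W^0=A_0\kappa\,h^p\Big(\bar x^2+\frac{h^2}{4p(p+2)}\Big).
\]
Direct differentiation gives
\begin{equation}\label{model}
\begin{gathered}
\partial_{s'}W^0=A_0\kappa p\,h^{p-1}\Big(\bar x+\frac h{2p}\Big)^2,\qquad
\partial_sW^0=-A_0\kappa p\,h^{p-1}\Big(\bar x-\frac h{2p}\Big)^2,\\
\partial_s\partial_{s'}W^0=-A_0\kappa p(p-1)\,h^{p-2}\Big(\bar x^2-\frac{h^2}{4p^2}\Big).
\end{gathered}
\end{equation}
Regard $W^0$ as a function of $Y=\int_0^sm^0$ and $Y'=\int_0^{s'}m^0$, and denote the partial derivatives in these variables by subscripts. Then $W^0$ is positively homogeneous of degree $p$, and $N^pW\to W^0$ in $C^2$ on compact subsets of $\{Y<Y',\ YY'\ne0\}$.

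If $u''(x_0)\ne0$, so that $x_0\in\{0,1\}$, the substitution $x=x_0+\hat x/N$ gives the same conclusion with $W^0=\kappa(Y'-Y)^p$. In either case, a boundary cell has only one free endpoint $Y$, and its limit energy is a constant multiple of $|Y|^p$.

For a window cell disjoint from $Z$ we have $Y_{k+1}-Y_k\asymp1$ and $|Y_k|,|Y_{k+1}|\gtrsim1$. When $u''(x_0)=0$, this means that $m^0$ varies by a bounded factor on the cell and $m^0h\asymp1$. By \eqref{model} and the chain rule, or directly when $u''(x_0)\neq0$,
\begin{equation}\label{signs}
W^0_2\asymp1,\qquad-W^0_1\asymp1,\qquad-W^0_{12}\asymp1\qquad\text{at }(Y_k,Y_{k+1}),
\end{equation}
with constants independent of $\nu$. For a cell with $x_0$ in its interior, Lemma~\ref{l:mesh}(b) gives $|\bar x|<h/(2p)$. Then $W^0_{12}>0$ by \eqref{model}, while $Y_kY_{k+1}<0$. So $-W^0_{12}Y_kY_{k+1}$ is positive on this cell as well.

\emph{Step 3: a sum of squares on the window.} Put $\zeta_j=Y_jv_j$. Euler's identities $YW^0_{i1}+Y'W^0_{i2}=(p-1)W^0_i$, $i=1,2$, show that the second variation of $W^0$ on the cell $I_k$ equals
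\[
-W^0_{12}\,Y_kY_{k+1}(v_{k+1}-v_k)^2+(p-1)\big(W^0_1Y_kv_k^2+W^0_2Y_{k+1}v_{k+1}^2\big).
\]
On a boundary cell, only the last term belonging to the free endpoint is present.

Sum over the window. At a breakpoint shared by two window cells, the last terms add up to
\[
(p-1)\Big(N^{p-1}\frac{\partial\cW}{\partial y_j}+o(1)\Big)Y_jv_j^2=o(1)\,v_j^2
\]
by Lemma~\ref{l:R}. At the outermost breakpoints they are positive by \eqref{signs}. Number the breakpoints on each side by $i=1,\dots,\nu$, starting from $x_0$. Drop the nonnegative square that belongs to the cell containing $x_0$. By \eqref{index} and \eqref{signs},
\[
N^{p-2}\sum_{\rm window}W_k''(\zeta)\ge\sum_{\rm sides}\bigg(C^{-1}\Big(\nu v_\nu^2+\sum_{i<\nu}i^2(v_{i+1}-v_i)^2\Big)-o(1)\sum_{i\le\nu}v_i^2\bigg),
\]
where $C$ does not depend on $\nu$. The identity $\sum_{i\le\nu}v_i^2=\nu v_\nu^2-\sum_{i<\nu}i(v_{i+1}^2-v_i^2)$ and the Cauchy--Schwarz inequality give the Hardy inequality
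\[
\sum_{i\le\nu}v_i^2\le2\nu v_\nu^2+4\sum_{i<\nu}i^2(v_{i+1}-v_i)^2 .
\]
Also, $\zeta_{i+1}-\zeta_i=Y_i(v_{i+1}-v_i)+(Y_{i+1}-Y_i)v_{i+1}$. On the cell containing $x_0$, $|\Delta\zeta_k|$ is controlled by the values $|v_1|$ of the adjacent sides. For each fixed $\nu$ and large $n$, we conclude that
\begin{equation}\label{inner}
N^{p-2}\sum_{\rm window}W_k''(\zeta)\ge C^{-1}\Big(\sum_{\rm window}(\Delta\zeta_k)^2+\sum_{\rm window}\Big(\frac{\zeta_j}{ND_j}\Big)^2\Big),
\end{equation}
again with $C$ independent of $\nu$.

\emph{Step 4: summation.} Outside the windows we have $ND_k\gtrsim\nu$, so the error terms in \eqref{outer} sum to at most $C\nu^{-1}\|\zeta\|_*^2$. The main terms in \eqref{outer} and the right-hand sides of \eqref{inner} together control $\sum_k(\Delta\zeta_k)^2$, and also $\zeta_j^2$ at the breakpoints next to $Z$. By \eqref{index} and the classical Hardy inequality $\sum_{i\ge1}(\zeta_i/i)^2\le4\zeta_1^2+4\sum_{i\ge1}(\zeta_{i+1}-\zeta_i)^2$, they control $\|\zeta\|_*^2$. A sufficiently large fixed $\nu$ gives the first statement. Since the windows contribute nonnegative amounts and $\nu$ is arbitrary, \eqref{liminf} follows.
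\end{proof}

\subsection{Convergence Rate}

For a continuous function $\zeta$ on $[0,L]$, let
\[
w_\zeta(x)=\int_0^x\frac{u''(s)}{m(s)}\,\zeta(M(s))\,ds .
\]
The quotient $u''/m$ extends continuously by zero to the zeros of $u''$. Define
\begin{equation}\label{Lambda}
\Lambda=\kappa p(p-1)L^{p-1}\min\bigg\{\frac{\int_0^L\zeta'(y)^2dy}{\|w_\zeta\|_E^2}:\ 0\ne\zeta\in H^1(0,L),\ \zeta=0\text{ on }M(Z)\bigg\}.
\end{equation}
The prefactor is $L^2/4$ for DR and $L^4/72$ for LS. The minimum is attained and positive, because $H^1(0,L)$ is compactly embedded in $C[0,L]$.

\begin{theorem}\label{t:main}
Under the genericity assumption there is $n_0$ such that, for $n\ge n_0$, the Hessian at every minimizer $\bth^*$ is SPD, and NL-GS, L-GS, and JB all converge locally to $\bth^*$. The convergence factor of NL-GS and L-GS is
\[
\rho_n=\begin{cases}1-(\Lambda+o(1))\,n^{-2},&\textup{DR},\\ 1-(\Lambda+o(1))\,n^{-4},&\textup{LS},\end{cases}
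\]
uniformly over the minimizers as $n\to\infty$. The convergence factor of JB is $\sqrt{\rho_n}$.
\end{theorem}

\begin{proof}
The sequence of minimizers fixed above was arbitrary, so it suffices to argue along it. We view $S$, $\cH_{22}$, and $\cW''$ as quadratic forms in any of the equivalent variables $\dot\bb$, $\bz$, and $\zeta$. Once $\cH_{22}$ is known to be SPD, we put $\mu_n=\min_{\zeta\ne0}\cW''(\zeta)/\cH_{22}(\zeta)$.

\emph{Step 1: the Schur complement for DR.} The matrix $S$ is the Hessian of $E$. The gradient of $E$ vanishes at the minimizer, so this Hessian may be computed in the coordinates $y_j$. By Lemmas~\ref{l:R} and \ref{l:coer},
\[
S(\zeta)=\cW''(\zeta)-R''(\zeta)=(1+o(1))\,\cW''(\zeta).
\]
Hence $S$ is SPD, and so are $\cH$ and $\cH_{22}$. By \eqref{rho}, $1-\rho_n=(1+o(1))\mu_n$.

\emph{Step 2: the Schur complement for LS.} Let $P=-\operatorname{diag}(\eta_j)$, which is SPD by Lemma~\ref{l:mesh}(c). Define the SPD matrix $X$ by
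\[
\bz^TX\bz=\min\Big\{\int_0^1r\phi^2dx:\ \phi\in V,\ [\phi]_j=z_j\text{ for all }j\Big\}.
\]
By \eqref{hess}, $S=X-P$ in the variable $\bz$. On the other hand, $\cW(\bb)$ is the minimum of $\frac12\sum_k\int_{I_k}r(\pi_k-u)^2dx$ over independent affine pieces $\pi_k$ with $\pi_0(0)=\alpha$. When the pieces vary by $\phi\in V$ and the mesh by $\dot\bb$, the second variation of this sum at $u_n$ is
\[
\int_0^1r\phi^2dx-2\sum_j\eta_jz_j[\phi]_j-\sum_j\eta_jz_j^2 .
\]
Minimizing over $\phi$, and recalling that $\nabla\cW=0$, we obtain $\cW''=P-PX^{-1}P$. This matrix is SPD by Lemma~\ref{l:coer}. Thus $X^{-1}\prec P^{-1}$, which means that $S\succ0$. Hence $\cH$ and $\cH_{22}$ are SPD.

The Woodbury identity gives $(\cW'')^{-1}=S^{-1}+P^{-1}$. Multiply on both sides by $\cH_{22}^{1/2}$ and compare the largest eigenvalues. This yields
\begin{equation}\label{LSgap}
0\le\frac1{\mu_n}-\frac1{1-\rho_n}\le\max_{\bz\ne0}\frac{\cH_{22}(\bz)}{\bz^TP\bz}\lesssim\sum_j\frac1{|\eta_j|}\lesssim N^2 .
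\end{equation}
Here we used $\cH_{22}(\bz)\lesssim(\sum_j|z_j|)^2$, which follows from \eqref{H22}, and $|\eta_j|\asymp h_j\gtrsim1/N$.

By Steps 1 and 2 and Theorem~\ref{t:abs}(iii), it remains to prove that $N^{p-1}\mu_n\to\Lambda$. For LS the error in \eqref{LSgap} is then negligible, since $1/\mu_n\asymp N^4$.

\emph{Step 3: the denominator.} Identify a vector $\zeta^n$ with its piecewise linear interpolant on the nodes $y_j\in[0,L]$. Suppose that $\zeta^n\to\zeta$ uniformly. By Lemma~\ref{l:mesh}(c), $z_j=c_j\zeta_j^n/m(b_j)$ is $\mathcal O(h_j)$, and it equals $h_j(w_\zeta'(b_j)+o(1))$ on each set $\{d\ge\delta\}$. Therefore $w\to w_\zeta$ uniformly. The same lemma shows that $\sum_j\eta_jz_j^2$ tends to $\int_0^1a\,w_\zeta'^2dx$ for DR and to $0$ for LS. By \eqref{H22},
\begin{equation}\label{den}
\cH_{22}(\zeta^n)\to\|w_\zeta\|_E^2 .
\end{equation}

\emph{Step 4: the limit of $N^{p-1}\mu_n$.} Let $L_n(y)=N\ell_k$ for $y_k<y<y_{k+1}$. By Lemma~\ref{l:mesh}(a),(d), the functions $L_n$ are uniformly bounded and tend to $L$ in $L^2(0,L)$. Note that
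\[
N(N\ell_k)^{p-2}(\Delta\zeta^n_k)^2=\int_{y_k}^{y_{k+1}}L_n^{p-1}\big((\zeta^n)'\big)^2dy .
\]

For the upper bound, let $\zeta\ne0$ be smooth with compact support in $[0,L]\setminus M(Z)$, and take $\zeta^n_j=\zeta(y_j)$. Then $\|\zeta^n\|_*^2=\mathcal O(1/N)$, and the last statement of Lemma~\ref{l:coer} gives
\[
N^{p-1}\cW''(\zeta^n)\to\kappa p(p-1)L^{p-1}\int_0^L\zeta'^2dy .
\]
Such functions are dense among those admitted in \eqref{Lambda}. With \eqref{den}, we get $\limsup N^{p-1}\mu_n\le\Lambda$.

For the lower bound, let $\zeta^n$ attain $\mu_n$, normalized by $N\|\zeta^n\|_*^2=1$. Then $\zeta^n$ is bounded in $H^1(0,L)$. Pass to a subsequence along which $N^{p-1}\mu_n$ tends to its lower limit and $\zeta^n\to\zeta$ weakly in $H^1$ and uniformly. At the breakpoints next to $Z$ we have $|\zeta^n_j|\lesssim N^{-1/2}$, so $\zeta=0$ on $M(Z)$. By Lemma~\ref{l:coer} and the upper bound,
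\[
\cH_{22}(\zeta^n)=\frac{N^{p-1}\cW''(\zeta^n)}{N^{p-1}\mu_n}\gtrsim1,
\]
so $\zeta\ne0$ by \eqref{den}. Moreover, $L_n^{(p-1)/2}(\zeta^n)'$ tends weakly in $L^2$ to $L^{(p-1)/2}\zeta'$. Apply \eqref{liminf} and weak lower semicontinuity, and then let $\delta\to0$. The result is
\[
\liminf N^{p-1}\cW''(\zeta^n)\ge\kappa p(p-1)L^{p-1}\int_0^L\zeta'^2dy\ge\Lambda\|w_\zeta\|_E^2 .
\]
Together with \eqref{den}, this gives $\liminf N^{p-1}\mu_n\ge\Lambda$ and proves the theorem.
\end{proof}

\begin{remark}\label{r:old}
Consider breakpoints at a fixed positive distance from $Z$. For LS, Lemma~\ref{l:mesh}(c) shows that the left-hand side of \eqref{old} equals
\[
h_j\Big(\frac{r_0}{24}-\frac{r(b_j)}{12}+o(1)\Big)<0 .
\]
For DR, the ratio of the left-hand side to the right-hand side is $\mu/a(b_j)+o(1)$. Under the genericity assumption and for large $n$, condition \eqref{old} therefore fails at every LS minimizer, and at every DR minimizer when $a$ is nonconstant. Theorem~\ref{t:main} covers all of these cases.
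\end{remark}

\begin{remark}
For DR with $a=1$, $r=0$, and $u''=1$, formula \eqref{Lambda} reads
\[
\Lambda=\frac14\min_{0\neq\zeta\in H_0^1(0,1)}\frac{\int\zeta'^2}{\int\zeta^2+\gamma(\int\zeta)^2}.
\]
For $\gamma=0$ this is $\pi^2/4$, which agrees with the rate of Lloyd's algorithm for a constant density. The test function $y(1-y)$ gives $\Lambda\le3/\gamma$, so a large boundary penalty slows the BN methods down further.
\end{remark}

\subsection{Implementation}

Theorem~\ref{t:main} describes the final phase of the iteration and says nothing about the error reduction in the first steps. In the final phase, each additional digit of $\bth^*$ takes, in the worst case, $\Theta(n^2)$ BN iterations for DR and $\Theta(n^4)$ for LS.

Formula \eqref{hess} provides a remedy, in the spirit of the Lloyd--Newton method \cite{DE}. In a cellwise basis of $V$, the full Hessian is block tridiagonal with blocks of size at most two, also away from critical points. The parameters are recovered locally, by
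\[
\dot c_0=\phi'|_{I_0},\qquad\dot c_j=[\phi']_j,\qquad\dot b_j=-[\phi]_j/c_j .
\]
The gradient \eqref{grad} is obtained from the cell integrals by cumulative sums. For $n\ge n_0$ and near a minimizer, the Hessian is SPD by Theorem~\ref{t:main}, so a banded Cholesky factorization applies. Given the cell integrals, a full Newton step thus costs $\mathcal O(n)$ operations, like a BN step, and it converges locally at a quadratic rate.

\section{Conclusion}\label{s:end}

Local convergence of the BN methods does not require the inequality \eqref{old}. For every $n$, the Gauss--Seidel variants converge locally to a minimizer at which they are defined exactly when it is an isolated critical point. For generic smooth data and large $n$, all minimizers are nondegenerate and all three variants converge locally. The distance of the convergence factor from one is then known with its leading constant. The analysis does not estimate $n_0$ or the size of the basin of attraction, and the rate remains open when $u''$ has multiple zeros or singularities.

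\end{document}
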